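# Online F-Measure Optimization Beyond the Batch Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learners for the F-measure are usually judged by how closely they approach the performance of batch prediction. Yet an online learner sees each label before making its next prediction, and since the F-measure is not decomposable, this feedback is useful even if the labels are independent and their distribution is known. In this paper, we determine how useful it is. For all sufficiently large $n$, the supremum of the ratio between the optimal online and batch F-scores on $n$ i.i.d. examples is exactly $(1+1/n)(H_{n+1}-1)\sim\ln n$, where $H_n$ is the harmonic number. For a fixed distribution with a posterior density, we give an optimal online algorithm and a sharp criterion: it beats every batch method if the instances explain less than half of the variance of the threshold update, and it loses if they explain more. Knowledge of the horizon is necessary for this gain. With ties at the optimal threshold, however, even the unmodified OFO algorithm can beat the batch optimum, by a margin of order $n^{-1/2}$ that we compute exactly.

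## 1 Introduction

The F-measure is a standard score for binary prediction with imbalanced classes. For labels $y_1,\dots,y_t\in\{0,1\}$ and predictions $\widehat y_1,\dots,\widehat y_t\in\{0,1\}$, it is given by

$$F_{(t)}=\frac{2a_t}{b_t},\qquad a_t=\sum_{i=1}^t y_i\widehat y_i,\qquad b_t=\sum_{i=1}^t (y_i+\widehat y_i).\tag{1}$$

Busa-Fekete et al. [1] introduced the Online F-measure Optimizer (OFO), which thresholds the posterior probability at half of its own current score, and proved it consistent. As one source of difficulty, they point out that an online prediction cannot be revised. This suggests comparing two ways of labeling $n$ instances:

1. a *batch* rule sees all instances, but none of their labels, and then makes all predictions;
2. an *online* rule sees one instance, predicts its label, observes that label, and moves on.

The optimal batch rule is the decision-theoretic predictor of [8, 9], and it serves as the regret benchmark in the recent analysis [7].

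In this paper, we ask whether the online protocol is a handicap at all. The online rule lacks the future instances, but it has the past labels. For a decomposable metric and a known distribution, neither is of any use. For the F-measure both are useful, because both carry information about the final score, on which the best threshold depends.

We show that the labels are often worth more than the instances. We find the largest possible advantage of online over batch prediction, give an asymptotically optimal online algorithm, and identify the distributions on which it wins. Finally, we show that OFO itself can win.

## 2 Formal Setting

Unless stated otherwise, $(\boldsymbol x_1,y_1),(\boldsymbol x_2,y_2),\dots$ are i.i.d. Let $\eta(\boldsymbol x)=\mathbf P(y=1\mid \boldsymbol x)$, let $\nu$ be the law of $p_t=\eta(\boldsymbol x_t)$, and assume $\pi_1=\mathbf E[p_t]>0$. We put $0/0=0$ in (1). The convention $0/0=1$ of [1] changes our results for fixed distributions only by exponentially small terms. Its effect on the worst case is described in Remark 2.

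In a batch rule, $\widehat y_t$ is a function of $\boldsymbol x_1,\dots,\boldsymbol x_n$. In an online rule, it is a function of $\boldsymbol x_1,\dots,\boldsymbol x_t$ and $y_1,\dots,y_{t-1}$. Both may depend on the distribution, on $n$, and on an independent random seed. We write

$$B_n=\sup_{\text{batch}}\mathbf E[F_{(n)}],\qquad O_n=\sup_{\text{online}}\mathbf E[F_{(n)}].$$

An online rule is *horizon-free* if it does not depend on $n$.

According to [11], the optimal population F-score is $F(\tau^*)=2\tau^*$, where the optimal threshold $\tau^*$ is the unique root of

$$h(\tau)=\mathbf E\big[(p_t-\tau)_+\big]-\tau\pi_1 .$$

Let $z_t=[\![p_t\ge\tau^*]\!]$ be the predictions of the population-optimal classifier, and let $C_n$ be their expected F-score on $n$ examples. Clearly, $C_n\le\min(B_n,O_n)$.

With known posteriors, OFO starts at $\tau_0=0$, predicts $\widehat y_t=[\![p_t\ge\tau_{t-1}]\!]$, and sets $\tau_t=a_t/b_t$. Equivalently,

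$$\tau_t=\tau_{t-1}+\frac{\widehat h_t}{b_t},\qquad \widehat h_t=y_t\widehat y_t-\tau_{t-1}(y_t+\widehat y_t),\tag{2}$$

where $\widehat h_t$ has mean $h(\tau_{t-1})$ given the past. At the optimal threshold, this update direction becomes

$$Z_t=y_tz_t-\tau^*(y_t+z_t).$$

It has mean zero, and $\mathbf E[Z_t\mid \boldsymbol x_t]=m(p_t)$ with $m(p)=(p-\tau^*)_+-\tau^*p$. We define

$$\beta=\mathbf E[y_t+z_t],\qquad \sigma^2=\mathbf E[Z_t^2],\qquad \sigma_x^2=\mathbf E[m(p_t)^2].$$

Thus $\sigma_x^2/\sigma^2$ is the fraction of the variance of the update that is explained by the instance. The prediction $z_t$ is a true positive with probability $\tau^*\beta$ and an error with probability $(1-2\tau^*)\beta$. Hence $\sigma^2=v\beta$, where $v=\tau^*(1-\tau^*)(1-2\tau^*)$.

## 3 The Value of Feedback at a Fixed Horizon

Consider the *stopping rule* that predicts 1 until it has seen a positive label, and 0 afterward. If positives are rare, it keeps the denominator of (1) small whenever it is lucky early. Our first result shows that this simple effect is extremal. Let $H_n=\sum_{k=1}^n1/k$ and

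$$R_n=\Big(1+\frac1n\Big)(H_{n+1}-1).$$

**Theorem 1.** *(a) For every $n$, the supremum of $O_n/B_n$ over independent, not necessarily identically distributed examples equals $H_{n+1}-1/2$.*

*(b) The supremum over i.i.d. examples is at least $R_n$ for every $n$. It equals $R_n$ for all $n\ge n_0$, where $n_0$ is an absolute constant.*

The proof is given in Appendix A. Its main steps are the following:

- The $j$-th positive prediction is charged the denominator that would result from stopping right after it.
- For (a), the resulting sum splits into problems with a fixed budget of positive predictions. In each of these, feedback turns out to be useless.
- For (b), an online rule acts in each round like some classifier, whose rate of true positives is limited by $B_n$. The bound obtained in this way is tight as $\pi_1\to0$.

**Remark 2.** *A large ratio requires neither a stream that is usually free of positives nor our convention for $0/0$. If $\eta\equiv p\ge(\ln n)/n$ and $n\ge3$, then under either convention*

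$$\frac{O_n}{B_n}\ge\ln\frac1{p(2+np)}-1.\tag{3}$$

*For $n=10^4$ and $p=10^{-3}$, this exceeds $3.4$. With $0/0=1$, both suprema in Theorem 1 are still $(1+o(1))\ln n$.*

## 4 Algorithmic Solution

We now fix the distribution and let $n$ grow. To first order, a positive prediction pays off if the posterior exceeds half of the *final* score. OFO uses the current score in its place. If the horizon is known, one can use a forecast of the final score instead.

Half of the final score of the predictions $z_t$ is approximately $\tau^*+\sum_{t\le n}Z_t/(n\beta)$, and the terms not yet observed have mean zero. This leads to the following algorithm.

---
**Algorithm 1** Fixed-horizon OFO

1. Given $n$, $\tau^*$ and $\beta$, set $\theta_0=\tau^*$
2. **for** $t=1\to n$ **do**
3. &emsp;Observe $\boldsymbol x_t$ and predict $\widehat y_t=[\![p_t\ge\theta_{t-1}]\!]$
4. &emsp;Observe $y_t$ and compute $Z_t$
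5. &emsp;$\theta_t\leftarrow\theta_{t-1}+Z_t/(n\beta)$ &emsp;▷ update the forecast
---

The update resembles (2), but it serves a different purpose. OFO moves toward $\tau^*$, whereas Algorithm 1 starts at $\tau^*$ and deliberately moves away from it.

## 5 Asymptotic Optimality

We first consider posteriors with a density, and then posteriors with an atom at $\tau^*$.

**Theorem 3.** *Assume that, near $\tau^*$, the law $\nu$ has a density $\zeta$ that is continuous and positive at $\tau^*$. Let $\gamma=\zeta(\tau^*)/\beta^3$. Then:*

*(a) $n(B_n-C_n)\to\gamma\sigma_x^2$.*

*(b) $n(O_n-C_n)\to\gamma\sigma^2/2$, and Algorithm 1 attains this limit.*

*(c) Every horizon-free online rule satisfies $\limsup_n n(\mathbf E[F_{(n)}]-C_n)\le0$.*

*In particular, for all large $n$, we have $O_n>B_n$ if $\sigma_x^2/\sigma^2<1/2$, and $O_n<B_n$ if $\sigma_x^2/\sigma^2>1/2$.*

The proof, given in Appendix B, proceeds as follows:

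- A rule that is at least as good as the population-optimal classifier departs from it in only $O(\sqrt n)$ rounds. This allows us to linearize the score.
- The gain in a round is then proportional to the variance of the available forecast of $\sum_tZ_t$.
- This variance is about $n\sigma_x^2$ for a batch rule and about $t\sigma^2$ for an online rule in round $t$. Averaging over $t$ produces the factor $1/2$.

The criterion favors online prediction on a broad class of imbalanced problems, as we prove in Appendix C.

**Corollary 4.** *If $\nu$ has a non-increasing density on $(0,1]$ that is continuous at $\tau^*$, and $F(\tau^*)\ge0.3$, then $O_n>B_n$ for all large $n$.*

By Theorem 3(c), OFO eventually loses to the batch optimum when there is a density. Ties change this. Let

$$\beta_0=\pi_1+\mathbf P(p_t>\tau^*),\qquad \beta_1=\pi_1+\mathbf P(p_t\ge\tau^*),\qquad\sigma_0^2=v\beta_0,$$

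and define

$$g(r)=\int_0^\infty\frac{w\,\mathrm dw}{(1+w)(r+w)\big(\sqrt{1+w}+\sqrt{r+w}\big)} .$$

This function decreases from $g(0)=\pi-2$ to $g(1)=2/3$.

**Theorem 5.** *Assume that $\nu$ has an atom at $\tau^*$ and no other mass in some neighborhood of $\tau^*$. Let $c=\sqrt{2/\pi}\,(1/\beta_0-1/\beta_1)$. Then the batch optimum and the score $F_{(n)}$ of OFO satisfy*

$$\sqrt n\big(B_n-F(\tau^*)\big)\to c\,\sigma_x,\qquad \sqrt n\big(\mathbf E[F_{(n)}]-F(\tau^*)\big)\to c\,g(\beta_0/\beta_1)\,\sigma_0 .$$

*In particular, if $\sigma_x^2\le\frac49\sigma_0^2$, then OFO exceeds $B_n$ by a margin of order $n^{-1/2}$.*

The proof is given in Appendix D. Here OFO knows neither $\nu$ nor $n$. Note also that $\sigma_0^2$ is the variance of $Z_t$ when ties are predicted negative, which leaves the conditional mean $m$ unchanged. Hence $\sigma_x\le\sigma_0$. Since $\pi-2>1$, OFO wins on every such distribution for which $\beta_0/\beta_1$ is below an absolute constant.

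## 6 Discussion

*Regret bounds:* Convergence rates for online F-measure optimization were given in [10], and [6] bounds the regret against a fixed classifier for concave metrics. The closest work is [7], which proves $B_n-\mathbf E[F_{(n)}]=O(n^{-1/2})$ for a learner that knows $\eta$ but not $\nu$. Its authors remark that a learner using past labels is potentially more powerful, but they obtain comparable bounds with and without labels. Our results separate the two cases. A rule that ignores the labels is a batch rule, so its regret is non-negative. With labels, the regret can be negative, even of order $-n^{-1/2}$. In the other direction, Theorem 3 gives the regret lower bound $(\gamma\sigma_x^2-o(1))/n$ for every horizon-free learner.

*Batch optimality:* The optimal batch rule selects the instances with the largest posteriors [8], and it is asymptotically equivalent to the population-optimal classifier [9, 3]. Lemma 6 below extends the exchange argument behind this ranking principle to rules with feedback.

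*Optimal stopping:* That the expected value of an average can be raised by stopping goes back to Chow and Robbins [2]. Our learner cannot stop the stream. However, the F-measure ignores true negatives, so predicting 0 slows down the clock on which the score evolves. Under ties, OFO slows this clock exactly when its score is above $F(\tau^*)$. The resulting limit process is the oscillating Brownian motion of [5].

## 7 Examples

The following examples are evaluations of the formulas above.

**Online wins.** For uniform $\nu$, we have $\tau^*=(3-\sqrt5)/2$, $\sigma^2\approx0.0623$ and $\sigma_x^2\approx0.0115$. The batch optimum improves on $C_n$ by about $0.0082/n$, and Algorithm 1 by about $0.0223/n$.

**Batch wins.** Let $\nu$ put mass $4/5$ at $1/4$ and mass $1/5$ at $1$. Then $\tau^*=1/3$ and $\sigma_x^2/\sigma^2=5/8$. After mixing in a sufficiently small uniform component, Theorem 3 applies and the ratio remains above $1/2$.

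**OFO wins.** Let the label be a fair coin, and let the instance be a copy of it that is flipped with probability $1/3$. The posteriors are $1/3$ and $2/3$, and we get $\tau^*=1/3$, $\sigma_x=1/9$ and $\sigma_0^2=2/27$. Asymptotically, the excess of OFO over $F(\tau^*)$ is more than $1.6$ times that of the best batch rule.

## 8 Conclusion and Future Work

We have shown that the batch optimum is not an upper bound on the online F-score, and we have quantified the difference in the worst case and for fixed distributions. The difference vanishes as $n$ grows, but it can be a large factor when true positives are scarce. The gain comes from reacting to observed outcomes and does not yield a better classifier. This matters whenever online and batch F-scores are compared on rare labels.

We leave open whether Theorem 1(b) holds with $n_0=1$, which online rule is optimal under ties, and how much of the gain survives when the posteriors are estimated.

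# Supplementary Material

Throughout, $\tau=\tau^*$ and $Y=\sum_{t\le n}y_t$, and $\mathcal F_t$ is generated by the seed and the first $t$ examples. A rule is *causal* if $\widehat y_t$ depends only on the seed, on $\boldsymbol x_1,\dots,\boldsymbol x_n$ and on $y_1,\dots,y_{t-1}$. Both batch and online rules are causal.

## A The ratio at a fixed horizon

**Lemma 6.** *Let the labels be independent with fixed means $p_1,\dots,p_n$, and let $\phi\ge0$. Among deterministic causal rules with at most $k$ positive predictions, $\mathbf E[\phi(Y)\sum_ty_t\widehat y_t]$ is maximized by predicting 1 on the $\min(k,n)$ indices with the largest means.*

*Proof.* Among fixed sets of indices, the claim follows from $\phi\ge0$ and

$$\mathbf E[(y_i-y_j)\phi(Y)]=(p_i-p_j)\,\mathbf E[\phi(1+Y-y_i-y_j)].$$

For general rules we use induction on $n$. The prediction $\widehat y_1$ is a constant, and its contribution does not depend on later predictions. Given $y_1$, the remaining rounds form a problem of the same kind, with weight $\phi(y_1+\cdot)$ and budget $k-\widehat y_1$. By induction, the same fixed set solves this problem for both values of $y_1$. Hence a fixed set is optimal overall. $\square$

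*Proof of the upper bound in Theorem 1(a).* Condition on the instances and the seed. Let $A_k$ be the number of true positives among the first $k$ positive predictions (or among all of them, if there are fewer), with $A_0=0$. Let $T_k$ be the number of positive labels among the $k$ instances with the largest posteriors. If there is a $k$-th positive prediction, then $b_n\ge Y+k$. Therefore

$$\frac{F_{(n)}}2\le\sum_{k=1}^n\frac{A_k-A_{k-1}}{Y+k}=\sum_{k=1}^{n-1}\frac{A_k}{(Y+k)(Y+k+1)}+\frac{A_n}{Y+n}.$$

By Lemma 6, replacing each $A_k$ with $T_k$ does not decrease the expectation. If $T_k>0$, then $Y+k+1\ge k+2$. Moreover, $2T_k/(Y+k)$ is the score of a batch rule. Removing the conditioning gives

$$O_n\le\Big(\sum_{k=1}^{n-1}\frac1{k+2}+1\Big)B_n=\Big(H_{n+1}-\frac12\Big)B_n.\qquad\square$$

*Proof of the lower bounds in Theorem 1.* Fix $n$, and take deterministic posteriors of order $\epsilon\to0$. Up to $O(\epsilon^2)$, predicting 1 on a fixed set $I$ has expected score $2\sum_{t\in I}p_t/(|I|+1)$, while the stopping rule has expected score $2\sum_tp_t/(t+1)$.

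For $p_1=2\epsilon$ and $p_2=\dots=p_n=\epsilon$, the best set gives $2\epsilon$ and the stopping rule gives $2\epsilon(H_{n+1}-1/2)$. For $p_t\equiv\epsilon$, they give $2\epsilon n/(n+1)$ and $2\epsilon(H_{n+1}-1)$, respectively. $\square$

*Proof of the upper bound in Theorem 1(b).* Put $N=n-1$, $\lambda=N\pi_1$, $Q=y_1+\dots+y_N$ and $K_t=\sum_{s\le t}\widehat y_s$.

Applying a binary classifier $f$ to every instance is a batch rule. Its expected score is $2n\,\mathbf E[yf(\boldsymbol x)]\,\mathbf E\big[1/(2+\sum_{t\le N}(y_t+f(\boldsymbol x_t)))\big]$. Jensen's inequality thus yields

$$2\,\mathbf E[yf(\boldsymbol x)]\le\frac{B_n}n\big(2+\lambda+N\,\mathbf E[f(\boldsymbol x)]\big).\tag{4}$$

Now consider an online rule. If $y_t\widehat y_t=1$, then $b_n\ge2+K_{t-1}+Y-y_t$. Given $\mathcal F_{t-1}$, the variable $Y-y_t$ is independent of $(\boldsymbol x_t,y_t)$ and has the same law as $Q$. Let $w_t=\mathbf E[1/(2+K_{t-1}+Q)\mid\mathcal F_{t-1}]$. Applying (4) conditionally on $\mathcal F_{t-1}$, we get

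$$\mathbf E[F_{(n)}]\le\sum_t\mathbf E[2y_t\widehat y_tw_t]\le\frac{B_n}n\sum_t\mathbf E\big[(2+\lambda+N\widehat y_t)w_t\big].\tag{5}$$

For $t<n$, the variable $Q-y_t$ is at most $Q$ and is conditionally independent of $\widehat y_t$. Hence

$$\mathbf E[\widehat y_tw_t]\le\mathbf E\Big[\frac{\widehat y_t}{2+K_{t-1}+Q-y_t}\Big]=\mathbf E\Big[\frac{\widehat y_t}{2+K_{t-1}+Q}+\frac{y_t\widehat y_t}{(Q+K_t)(Q+K_t+1)}\Big].$$

For $t=n$, we have $w_n=1/(2+K_{n-1}+Q)$, so the second fraction is not needed. At most $Q$ of these second fractions are non-zero, and they have distinct values $K_t\ge1$. Their sum is therefore at most $\frac1{Q+1}-\frac1{2Q+1}$.

In the rounds with $\widehat y_t=1$, the quantity $2+K_{t-1}$ takes the successive values $2,3,\dots$. In all other rounds it is at least 2. So (5) implies

$$\frac{O_n}{B_n}\le\mathbf E\Bigg[\frac1n\sum_{j=2}^{n+1}\max\Big\{\frac{2+\lambda}{2+Q},\frac{n+1+\lambda}{j+Q}\Big\}+\frac1{Q+1}-\frac1{2Q+1}\Bigg].$$

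Since $\frac2{2+Q}\le\frac{n+1}{j+Q}$, each maximum is at most $\frac{n+1}{j+Q}+\frac\lambda{2+Q}$. When $Q=0$, the average slack in this estimate is

$$s_n(\lambda)=\frac1n\sum_{j=2}^{n+1}\min\Big\{\frac{n+1}j-1,\ \lambda\Big(\frac12-\frac1j\Big)\Big\}\ge0 .$$

Furthermore, $\mathbf E[\lambda/(2+Q)]\le\mathbf E[\lambda/(2+Q-y_1)]=\mathbf E[Q/(1+Q)]$. Combining these facts gives

$$R_n-\frac{O_n}{B_n}\ge\mathbf E[\Phi_n(Q)]+s_n(\lambda)\,\mathbf P(Q=0),\tag{6}$$

where

$$\Phi_n(i)=\frac{n+1}n\sum_{j=2}^{n+1}\Big(\frac1j-\frac1{j+i}\Big)-\frac{2i}{2i+1}.$$

The first term of $\Phi_n(i)$ increases in $i$ and tends to $H_{i+1}-1$ as $n\to\infty$. Thus $\Phi_n(0)=0$, and $\Phi_n(1)$, $\Phi_n(2)$, $\Phi_n(3)$ tend to $-1/6$, $1/30$, $19/84$. Since $H_4-1>1$, for large $n$ we have $\Phi_n(1)\ge-1/5$, $\Phi_n(3)\ge1/5$, and $\Phi_n(i)\ge0$ for all $i\ne1$. There are two cases.

1. If $\lambda\ge3$, then $\mathbf P(Q=3)\ge\frac16(N-1)(N-2)\pi_1^2\,\mathbf P(Q=1)\ge\mathbf P(Q=1)$ for large $n$.
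2. If $\lambda<3$, then $s_n(\lambda)\ge\lambda s_n(3)/3$ by concavity, and $s_n(3)\to\int_0^1\min\{1/u-1,3/2\}\,\mathrm du=\ln(5/2)>0.9$. So for large $n$ we have $s_n(\lambda)\ge0.3\lambda$, while $\mathbf P(Q=1)=\lambda\mathbf P(Q=0)/(1-\pi_1)\le1.5\lambda\,\mathbf P(Q=0)$.

In both cases the right side of (6) is non-negative. None of the conditions on $n$ depends on the distribution. $\square$

*Proof of Remark 2.* A non-empty set of positive predictions has expected score at most $2p$. The empty set has expected score at most $(1-p)^n\le1/n\le2p$. By Jensen's inequality and $(1-p)^{t-1}\ge1-(t-1)p$, the stopping rule earns at least

$$\sum_{t\le1/p}\frac{2p(1-p)^{t-1}}{t+1+np}\ge2p\Big(\sum_{t\le1/p}\frac1{t+1+np}-1\Big)\ge2p\Big(\ln\frac1{p(2+np)}-1\Big).$$

This proves (3), whose right side is $(1-o(1))\ln n$ for $p=(\ln n)/n$. Finally, setting $0/0=1$ raises $O_n$ by at most $\mathbf P(Y=0)$, which is then the expected score of the empty set. So the ratio is at most $H_{n+1}+1/2$. $\square$

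## B Posteriors with a density

By assumption, there is a $\kappa$ such that $\mathbf P(|p_t-\tau|\le\epsilon)\le\kappa\epsilon$ for all $\epsilon\ge0$. The Dvoretzky–Kiefer–Wolfowitz inequality states that an empirical distribution function deviates from its mean by more than $s$ somewhere with probability at most $2e^{-2ns^2}$. It provides a random variable $\xi\ge0$ with $\mathbf E[\xi^2]\le n$ such that

$$\#\{t\le n:|p_t-\tau|\le\epsilon\}\le\kappa n\epsilon+\xi\quad\text{for all }\epsilon\ge0.\tag{7}$$

For a causal rule, let $d_t=\widehat y_t-z_t$, and let $u_t$ be $p_t-\tau$ clipped to $[-n^{-1/4},n^{-1/4}]$. Define

$$D=\sum_t|d_t|,\qquad L=-\sum_td_t(p_t-\tau),\qquad L'=-\sum_td_tu_t,\qquad W_t=\sum_{s\le t}Z_s .$$

Since $d_t(p_t-\tau)\le0$, we have $0\le L'\le L$ and $L'\le n^{-1/4}D$.

**Lemma 7.** *Consider one causal rule for each $n$ in an infinite set.*

*(a) If $\mathbf E[F_{(n)}]\ge C_n$, then $\mathbf E[D^2]=O(n)$ and $\mathbf E[L]=O(1)$.*

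*(b) If $\mathbf E[D^2]=O(n)$, then*

$$n\big(\mathbf E[F_{(n)}]-C_n\big)\le\frac2\beta\sum_t\mathbf E\Big[d_t\Big(u_t-\frac{W_n}{n\beta}\Big)\Big]+o(1),\tag{8}$$

*with equality if $\mathbf P(L\ne L')=o(1/n)$.*

*Proof.* Put $M=\sum_td_t(y_t-p_t)$, $\Delta=\sum_td_t$, $b^*=\sum_t(y_t+z_t)$ and $\varrho=\sqrt{\mathbf E[D^2]/n}$. By causality, $M$ is a sum of martingale differences, so $\mathbf E[M]=0$ and $\mathbf E[M^2]\le\mathbf E[D]$.

Let $\mathcal E$ be the event that $Y\ge n\pi_1/2$, $|W_n|\le n^{2/3}$ and $|b^*-n\beta|\le n^{2/3}$. By Hoeffding's inequality, the probability of its complement vanishes faster than any power of $1/n$. We have $b_n=b^*+\Delta$ and $a_n-\tau b_n=W_n+M-L$, and hence

$$\frac n2\big(\mathbf E[F_{(n)}]-C_n\big)=\mathbf E\Big[\frac n{b_n}\Big(M-L-\frac{\Delta W_n}{b^*}\Big);\mathcal E\Big]+o(1).\tag{9}$$

On $\mathcal E$, both $b_n$ and $b^*$ lie in $[n\pi_1/2,2n]$, so

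$$\Big|\frac n{b_n}-\frac1\beta\Big|+\Big|\frac n{b^*}-\frac1\beta\Big|=O\Big(\frac{|b^*-n\beta|+D}n\Big).\tag{10}$$

Since $b^*$ has mean $n\beta$ and variance $O(n)$, the Cauchy–Schwarz inequality gives

$$\mathbf E\Big[\frac{nM}{b_n};\mathcal E\Big]=O\Big(\sqrt{\mathbf E[D]/n}\,(1+\varrho)\Big)+o(1).\tag{11}$$

(a) By Cauchy–Schwarz, the term with $\Delta W_n$ in (9) is $O(\varrho)$. Using (11), $D\le n$ and $n/b_n\ge1/2$, we obtain $\mathbf E[L]=O(1+\varrho)$. On the other hand, (7) gives $L\ge\epsilon(D-\kappa n\epsilon-\xi)$ for all $\epsilon\ge0$. The choice $\epsilon=D/(2\kappa n)$ yields $\mathbf E[L]\ge(\varrho^2-2\varrho)/(4\kappa)$. Thus $\varrho$ and $\mathbf E[L]$ are bounded.

(b) Now $\mathbf E[D]=O(\sqrt n)$, so (11) is $o(1)$. Replacing $L$ with $L'$ can only increase (9), and it changes (9) by $o(1)$ if $\mathbf P(L\ne L')=o(1/n)$. Next, replace $b_n$ and $b^*$ with $n\beta$ in the two remaining terms. By (10), the error is

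$$O\Big(\big(n^{-1/4}+n^{-1/3}\big)\frac{\mathbf E[D(n^{2/3}+D)]}n\Big)=O(n^{-1/12}).$$

Dropping the restriction to $\mathcal E$ gives (8). $\square$

*Proof of Theorem 3.* Define

$$\delta_t=\frac1{n\beta}\sum_{s\ne t}m(p_s)\quad\text{for batch rules},\qquad\delta_t=\frac{W_{t-1}}{n\beta}\quad\text{for online rules}.$$

In either case, $\delta_t$ is independent of $p_t$. Given the information on which $\widehat y_t$ is based, $W_n/(n\beta)$ has mean $\delta_t+m(p_t)/(n\beta)$. So if $\mathbf E[D^2]=O(n)$, the right side of (8) equals

$$\frac2\beta\sum_t\mathbf E[d_t(u_t-\delta_t)]+o(1).\tag{12}$$

By Hoeffding's inequality, $\max_t|\delta_t|<n^{-1/4}$ outside an event of superpolynomially small probability. When $|\delta_t|<n^{-1/4}$, the quantity $d_t(u_t-\delta_t)$ is maximized by

$$\widehat y_t=[\![p_t\ge\tau+\delta_t]\!].\tag{13}$$

The mean of this maximum over $p_t$ is

$$\int_\tau^{\tau+\delta_t}(\tau+\delta_t-p)\,\zeta(p)\,\mathrm dp=\Big(\frac{\zeta(\tau)}2+o(1)\Big)\delta_t^2,$$

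uniformly in such $\delta_t$. Hence (12) is at most $\frac{\zeta(\tau)}\beta\sum_t\mathbf E[\delta_t^2]+o(1)$, with equality for (13). The sum $\sum_t\mathbf E[\delta_t^2]$ tends to $\sigma_x^2/\beta^2$ in the batch case and to $\sigma^2/(2\beta^2)$ in the online case. The suprema defining $B_n$ and $O_n$ may be restricted to rules with $\mathbf E[F_{(n)}]\ge C_n$, so Lemma 7 proves the upper bounds in (a) and (b).

For the lower bounds, use the rule (13), which in the online case is Algorithm 1. We have $\mathbf E[\max_t\delta_t^2]=O(1/n)$. This follows from Doob's inequality in the online case, and from $|\delta_t|\le(1+|\sum_sm(p_s)|)/(n\beta)$ in the batch case. By (7), $D\le\kappa n\max_t|\delta_t|+\xi$, so $\mathbf E[D^2]=O(n)$. Moreover, $L=L'$ whenever $\max_t|\delta_t|<n^{-1/4}$. Thus (8) holds with equality, which proves (a) and (b).

For (c), it suffices to consider those $n$ with $\mathbf E[F_{(n)}]\ge C_n$, and we may assume that there are infinitely many. Since $d_t$ does not depend on $n$, Lemma 7(a) shows that

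$$\sum_{t=1}^\infty\mathbf E\big[|d_t|\,|p_t-\tau|\big]<\infty .$$

Given $A>0$, choose $t_0$ such that the tail of this series beyond $t_0$ is at most $A^{-2}$. Splitting according to whether $|p_t-\tau|>|\delta_t|/A$, we get

$$\mathbf E|d_t\delta_t|\le A\,\mathbf E\big[|d_t|\,|p_t-\tau|\big]+\frac\kappa A\,\mathbf E[\delta_t^2].$$

The terms with $t_0<t\le n$ therefore sum to $O(1/A)$, while the first $t_0$ terms $\mathbf E|d_t\delta_t|$ vanish as $n\to\infty$. As $A$ is arbitrary, $\sum_t\mathbf E|d_t\delta_t|\to0$. Since $d_tu_t\le0$, expression (12) is at most $o(1)$. $\square$

## C Non-increasing densities

*Proof of Corollary 4.* The equation $h(\tau)=0$ requires mass above $\tau$, so $\zeta(\tau)>0$. Also $h(1/2)<0$, so $0.15\le\tau<1/2$. Define

$$\psi(p)=\mathbf E[Z_t^2\mid p_t=p]-2m(p)^2+\tau(1-2\tau)\,m(p).$$

Since $\int m\,\mathrm d\nu=0$, we have $\int\psi\,\mathrm d\nu=\sigma^2-2\sigma_x^2$. The law $\nu$ is a mixture of uniform distributions on intervals $[0,s]$. It therefore suffices to show that $\int_0^s\psi>0$ for all $s\in(0,1]$.

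On $(0,\tau)$, we have $\psi(p)=2\tau^2p(\tau-p)>0$. On $[\tau,1]$, we have $\mathbf E[Z_t^2\mid p_t=p]=p(1-2\tau)^2+(1-p)\tau^2$, so $\psi$ is a concave quadratic with $\psi(\tau)=v>0$. Thus $\psi$ changes sign at most once, from positive to negative, and only $s=1$ needs to be checked. Integration gives

$$6\int_0^1\psi(p)\,\mathrm dp=-1+11\tau-31\tau^2+31\tau^3-8\tau^4=2\tau(1-2\tau)(1+2\tau^2)-(1-3\tau)^3 .$$

This is positive for $1/3\le\tau<1/2$. For $0.15\le\tau\le1/3$, it is at least $0.21-0.55^3>0$. $\square$

## D Ties at the optimal threshold

Under the assumption of Theorem 5, we again have $h(1/2)<0$, so $v>0$. We first show that the threshold of OFO concentrates.

**Lemma 8.** *For every $\epsilon>0$, the probability $\mathbf P(|\tau_t-\tau|>\epsilon)$ decays exponentially in $t$.*

*Proof.* Choose $\alpha\in(0,1)$ with $(\pi_1\epsilon/4)\ln(1/\alpha)>1+\epsilon$. By the Hoeffding and Azuma inequalities and a union bound, the following hold outside an exponentially unlikely event:

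- $b_s\ge\pi_1s/2$ for all $s\in[\alpha t,t]$;
- the martingale differences $(\widehat h_{s+1}-h(\tau_s))/\max(b_s,\pi_1s/2)$, which are $O(1/t)$, sum to at most $\epsilon/4$ in absolute value over every subinterval of $[\alpha t,t]$.

Then $1/b_{s+1}=1/b_s+O(t^{-2})$. By (2), the change in $\tau_s$ over any subinterval differs from $\sum_sh(\tau_s)/b_s$ by at most $\epsilon/4+O(1/t)$.

All difference quotients of $h$ are at most $-\pi_1$, and $b_s\le2s$. So whenever $\tau_s>\tau+\epsilon/2$, we have $h(\tau_s)/b_s\le-\pi_1\epsilon/(4s)$. For large $t$, this cannot last throughout $[\alpha t,t]$, since the threshold would fall by more than 1. After the last $s\le t$ with $\tau_s\le\tau+\epsilon/2$, the threshold rises by at most $\epsilon/4+O(1/t)$. Hence $\tau_t\le\tau+\epsilon$. The lower bound is symmetric. $\square$

*Proof of Theorem 5.* Fix $\epsilon\in(0,\tau)$ such that the atom is the only mass of $\nu$ in $[\tau-\epsilon,\tau+\epsilon]$.

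**The batch optimum.** Condition on the seed and the instances. Up to an exponentially unlikely event, we may assume $\sum_tp_t\ge n\pi_1/2$. Let $\bar a$ and $\bar b$ be the conditional means of $a_n$ and $b_n$. Both $V=a_n-(\bar a/\bar b)b_n$ and $b_n-\bar b$ are centered with variance $O(n)$, and $b_n\ge n\pi_1/4$ except with exponentially small probability. From

$$\frac{a_n}{b_n}-\frac{\bar a}{\bar b}=\frac V{\bar b}-\frac{V(b_n-\bar b)}{b_n\bar b}$$

we see that the conditional expected score is $2\bar a/\bar b+O(1/n)$, uniformly over batch rules.

The maximum of $\bar a/\bar b$ is the root $\widehat\tau$ of

$$h_n(\theta)=\frac1n\max_{\widehat y}(\bar a-\theta\bar b)=\frac1n\sum_t\big[(p_t-\theta)_+-\theta p_t\big].$$

By Hoeffding's inequality at $\tau\pm\epsilon$, we have $|\widehat\tau-\tau|<\epsilon$ except with exponentially small probability. In that range, $h_n$ is linear on each side of $\tau$. Its slopes are at most $-\pi_1/2$, and they converge to $-\beta_1$ on the left and to $-\beta_0$ on the right. Moreover, $\sqrt n\,h_n(\tau)$ is bounded in $L_2$ and converges in law to $\mathcal N(0,\sigma_x^2)$. Therefore

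$$\sqrt n\,\mathbf E[\widehat\tau-\tau]\to\frac{\sigma_x}{\sqrt{2\pi}}\Big(\frac1{\beta_0}-\frac1{\beta_1}\Big),$$

which is the first claim.

**Uniform integrability for OFO.** Let $S_t=a_t-\tau b_t$, so that $\tau_t-\tau=S_t/b_t$. By Lemma 8, the last $t$ with $|\tau_t-\tau|>\epsilon$ is finite and has an exponential tail. The increments of $S_t$ are bounded, and they have conditional mean zero whenever $|\tau_{t-1}-\tau|\le\epsilon$. Hence $\mathbf E[S_n^2]=O(n)$. Since $b_n\ge Y$, the sequence $\sqrt n(\tau_n-\tau)$ is bounded in $L_2$. It remains to find its limit law and the mean of that law.

**The limit law.** Call a round *active* if $y_t+\widehat y_t>0$. The threshold changes only in active rounds. Given the current threshold, the wait for the next active round is geometric with parameter at least $\pi_1$, and it is independent of whether that round is a true positive.

Write $\beta(x)=\beta_0$ for $x>0$ and $\beta(x)=\beta_1$ for $x\le0$. If $|\tau_t-\tau|\le\epsilon$, the next round is a true positive with probability $\tau\beta(S_t)$, and it is active with probability $(1-\tau)\beta(S_t)$. An active round is thus a true positive with probability $J=\tau/(1-\tau)$, whatever the sign of $S_t$.

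Generate the outcomes of the active rounds from i.i.d. uniform variables. With finitely many exceptions, they then coincide with an i.i.d. Bernoulli($J$) sequence. So along the active rounds, $S$ differs by an almost surely bounded amount from a random walk with steps $1-2\tau$ and $-\tau$. These steps have mean zero and variance $\tau(1-2\tau)$.

Consider the state after $\lfloor(1-\tau)nu\rfloor$ active rounds, as a process in $u\ge0$. The following limits hold jointly in law, for the topology of locally uniform convergence.

- By Donsker's theorem, $S/\sqrt{vn}$ converges to a standard Brownian motion $X_u$.
- By the law of large numbers, $b/n$ converges to $(1-\tau)(1+J)u=u$.
- The number of elapsed rounds, divided by $n$, converges to $\Lambda(u)=\int_0^u\mathrm ds/\beta(X_s)$.

For the last limit, the waits have bounded conditional variances, so by Doob's inequality they may be replaced with their conditional means. With finitely many exceptions, these equal $1/((1-\tau)\beta(S))$. The continuous mapping theorem then applies because $X$ spends zero time at 0.

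The function $\Lambda$ is continuous, and its difference quotients lie in $[1/\beta_1,1/\beta_0]$. With $U_s=\Lambda^{-1}(s)$, we conclude that $\sqrt n(\tau_n-\tau)$ converges in law to $\sqrt v\,X_{U_1}/U_1$.

**The mean.** Let $G=\mathbf E[X_{U_1}/U_1]$. Brownian scaling gives $\mathbf E[X_{U_s}/U_s]=G/\sqrt s$. Integrate against $e^{-s}$, substitute $s=\Lambda(u)$, and write $1/u=\int_0^\infty e^{-\mu u}\,\mathrm d\mu$. This yields

$$\sqrt\pi\,G=\int_0^\infty\mathbf E\Big[\int_0^\infty e^{-\Lambda(u)-\mu u}\frac{X_u}{\beta(X_u)}\,\mathrm du\Big]\mathrm d\mu .$$

Fubini's theorem applies since $\Lambda(u)\ge u/\beta_1$ and $\mathbf E|X_u|\le\sqrt u$.

By Kac's formula [4], Brownian motion started at 0 and killed at rate $q(x)=\mu+1/\beta(x)$ has as its expected occupation density the continuous solution of $\frac12f''=qf$ on $x\ne0$ that vanishes at infinity and satisfies $f'(0+)-f'(0-)=-2$. With $k_i=\sqrt{2(\mu+1/\beta_i)}$, this solution is $2e^{-k_0x}/(k_0+k_1)$ for $x>0$ and $2e^{k_1x}/(k_0+k_1)$ for $x<0$. Hence

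$$\sqrt\pi\,G=\int_0^\infty\frac2{k_0+k_1}\Big(\frac1{\beta_0k_0^2}-\frac1{\beta_1k_1^2}\Big)\mathrm d\mu=\frac{(1-r)\,g(r)}{\sqrt{2\beta_0}},$$

where $r=\beta_0/\beta_1$ and we substituted $\mu=w/\beta_0$. Since $F_{(n)}=2\tau_n$, we obtain

$$\sqrt n\big(\mathbf E[F_{(n)}]-F(\tau^*)\big)\to2\sqrt v\,G=c\,g(r)\,\sigma_0 .$$

The last assertion of the theorem follows from $g(r)>g(1)=2/3$. $\square$
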